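# Robustness of Image Watermarks to Collected Samples: Sample Thresholds and Certified Substitution Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two attacks on image watermarks need no access to the detector. Diffusion purification adds noise and carries a certificate, which is empty when the watermark is strong compared with the noise. Model substitution learns from collected watermarked images and breaks strong watermarks in experiments, but has no comparable certificate. We ask how much noise the collected images can replace. For watermarks with a fixed Wasserstein budget $w$ in a Gaussian latent space of dimension $d\to\infty$, the answer is a staircase with steps at $d,d^2,d^3,\dots$ samples. When $d^{k-1}\ll n\ll d^k$, the least noise level at which $n$ samples suffice to remove every watermark is $\Theta(\ln(1+kw^2)/k)$. The upper bound comes from a substitution attack that provably transfers to every detector and also yields a spoofing attack. The lower bound comes from a watermark that resists all attackers with $o(d^k)$ samples, whatever their computing power. The two bounds determine the optimal false-positive exponent within a factor of $1.3$ for every $k$, and exactly for $k=1$.

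## 1 Introduction

A deployed image generator publishes many images under one watermark key, and anyone can collect them. A robustness guarantee should therefore depend on how many images the attacker has seen.

Saberi et al. (2024) attack watermarks in two ways, depending on the Wasserstein distance $w$ between the clean and watermarked distributions. For small $w$ they prove that diffusion purification, with cumulative parameter $\alpha=\bar\alpha_t$, forces the evasion and spoofing errors of any detector to satisfy
$$e_0+e_1\ \ge\ 1-\operatorname{erf}\Big(w\sqrt{\Lambda_1/8}\Big),\qquad \Lambda_1=\frac{\alpha}{1-\alpha}.$$
For large $w$ they train a substitute classifier on collected images, and observe that attacks on it transfer to the real detector. The first attack spends image quality and the second spends samples. What is the exchange rate between the two, against the best possible watermark?

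We answer this question when the clean distribution is standard Gaussian. This is the distribution of the initial latent of a diffusion model, where schemes such as Tree-Ring (Wen et al., 2023) embed their mark. We show that $O(d^{k-1})$ samples let the attacker replace $\Lambda_1$ by
$$\Lambda_k=\alpha^k\Big(k+\frac{\alpha}{1-\alpha}\Big),\qquad\text{in the sense that}\qquad e_0+e_1\ \ge\ 1-\operatorname{erf}\Big(w\sqrt{\Lambda_k/2}\Big)-\varepsilon .$$
The attack distorts no more than purification does, to leading order, and it assumes nothing about the embedder, the detector or the key length. Since $\Lambda_k$ decays geometrically, every fixed budget is defeated at every fixed noise level by polynomially many samples.

Conversely, we construct a watermark for which no attack with $o(d^k)$ samples and the same distortion pushes this coefficient below
$$\lambda_k=\frac{k\alpha^k}{1-\alpha^k},\qquad\text{where}\qquad \lambda_k\le\Lambda_k\le1.3\,\lambda_k .$$

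**Summary of Contributions.**

1. We give a model substitution attack with a certified error bound against every watermark of bounded budget and every detector (Theorem 1).
2. We construct a watermark showing that each sample threshold $d^k$ is necessary and that $\Lambda_k$ is optimal within a factor of $1.3$ (Theorem 2).
3. We turn the same substitute into a certified spoofing attack whose perturbation does not grow with $d$ (Corollary 1).
4. We determine the trade-off between samples and distortion up to universal constants (Theorem 3).

## 2 Prior Work

**Attacks on Watermarks.** Purification (Nie et al., 2022) was certified as a removal attack by Saberi et al. (2024) and Zhao et al. (2024). Neither certificate uses samples. Hu et al. (2024) bound the transfer rate of surrogate attacks in terms of how well the surrogate and target decoders agree. Our guarantee has no such hypothesis. Measuring security by the number of observations goes back to Cayre et al. (2005), who study key estimation for substitutive and spread-spectrum schemes. We optimize over all schemes, and our attacker need not recover the key.

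**Secure Watermarks.** Gunn et al. (2025) build computationally undetectable latent watermarks, and Lee and Chang (2026) prove removal security against polynomial-time attackers. These constructions prescribe signs throughout the latent and are not subject to a dimension-free budget. Our watermark keeps the budget fixed and faces unbounded attackers. It combines three known ideas: randomizing the embedded signal (Cayre and Bas, 2008), dirty-paper coding (Costa, 1983), and the spherical spin-glass field (Crisanti and Sommers, 1992). Its analysis uses the planting technique (Achlioptas and Coja-Oghlan, 2008).

**Gaussian Polynomials.** De and Servedio (2014) decompose a low-degree polynomial into boundedly many nearly Gaussian ones. Herry et al. (2024) prove a related limit theorem. We use the formulation of Jones (2026), in which each limiting variable carries a degree and responds to noise accordingly. What we add is a transfer of the Wasserstein constraint to these variables, and an entropy inequality for them that produces $\Lambda_k$.

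## 3 Robustness of Watermarks Against Attackers with Samples

This section states the results and explains the constructions. The proofs are in the appendices.

### 3.1 A Fundamental Constraint

Let $\mathcal R=\gamma=\mathcal N(0,I_d)$ be the clean distribution, and let $\mathsf W$ be the quadratic Wasserstein distance for the $\ell_2$ norm. Appendix A.3 treats the first-order distance used by Saberi et al. The parameters $w>0$, $\alpha\in(0,1)$ and $k\in\{1,2,\dots\}$ stay fixed as $d$ grows, and $\rho=\sqrt\alpha$.

**Definition 1 (Schemes, Attacks and Errors).** A *scheme of budget $w$* consists of a random key $\kappa$, distributions $\mathcal F_\kappa$ with $\mathsf W(\mathcal R,\mathcal F_\kappa)\le w$, and detectors $D_\kappa:\mathbb R^d\to\{0,1\}$. An *$n$-sample attack* receives samples $S=(X_1,\dots,X_n)$ and a target $X$, drawn independently from $\mathcal F_\kappa$, and returns $Y$. It may be randomized, but it cannot see $\kappa$ or query $D_\kappa$. The errors, averaged over the key, are
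$$e_0=\mathbb P[D_\kappa(Y)=0],\qquad e_1=\mathbb P_{Z\sim\mathcal R}[D_\kappa(Z)=1].$$

**Definition 2 (Fidelity).** An attack has *fidelity $\rho$* against a scheme if $\mathbb P[\cos(X,Y)<\rho-\eta]\to0$ as $d\to\infty$, for every $\eta>0$. Here $\cos(x,y)=\langle x,y\rangle/(\|x\|\|y\|)$.

Write $U_r$ for the channel $x\mapsto rx+\sqrt{1-r^2}\,Z$, and also for its action on distributions and functions. Purification is $U_\rho$. It preserves $\mathcal R$, so no denoising is needed in latent coordinates, and it has fidelity $\rho$.

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(w,\alpha,k,\varepsilon)$ such that, whenever $n\ge Cd^{k-1}$, a single $n$-sample attack has the following properties against every scheme of budget $w$. It has fidelity $\rho$, and*
$$e_0+e_1\ \ge\ 1-\operatorname{erf}\Big(w\sqrt{\Lambda_k/2}\Big)-\varepsilon,\tag{1}$$
$$(1-e_0-\varepsilon)\ln\frac1{e_1}\ \le\ \frac{\Lambda_kw^2}{2}+1.\tag{2}$$

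Inequality (2) concerns detectors run at a low false-positive rate. Both inequalities come from a bound on relative entropy. That route costs (1) a factor of two inside the error function, compared with the bound of Saberi et al. at $k=1$.

### 3.2 Enough Samples: A Certified Substitution Attack

The substitute models are bounded Lipschitz functions of boundedly many polynomials of degree less than $k$. Appendix B selects a finite family $\mathcal M$ of them with $\ln|\mathcal M|=O(d^{k-1})$. We train with the density-ratio objective of Nguyen et al. (2010).

> **Algorithm 1: Purify, Fit, Transport**
>
> 1. Apply $U_\rho$ independently to $X_1,\dots,X_n,X$, obtaining $X'_1,\dots,X'_n,X'$.
> 2. Choose $\hat\ell\in\mathcal M$ maximizing $\frac1n\sum_i\ell(X_i')-\int e^{\ell}d\gamma$. Let $\hat P$ be the distribution proportional to $e^{\hat\ell}\gamma$.
> 3. Return $Y=\mathsf T(X')$, where $\mathsf T$ is the optimal transport map from $\hat P$ to $\mathcal R$.

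The attack works because, after purification, the density of any bounded-budget watermark is close to a function of boundedly many nearly Gaussian polynomials. Those of degree less than $k$ have $O(d^{k-1})$ coefficients, so the substitute can learn their contribution, however nonlinear it is. Step 3 undoes that contribution. A polynomial of degree $j\ge k$ is not learned, but purification leaves it only $\rho^j$-correlated with its former value.

### 3.3 Too Few Samples: A Watermark That Survives

Fix integers $j,L,m\ge1$ and numbers $b,\theta>0$. View $\mathbb R^N$, with $N=Lm$, as $L$ blocks of dimension $m$. The key is an $N\times d^j$ matrix $T$ of independent standard Gaussians, and
$$g_T(x)=T\phi(x),\qquad \phi(x)=(x/\|x\|)^{\otimes j}.$$
Let $s\in\mathbb R^N$ be uniform on the ball of radius $b$ in a uniformly chosen block, and zero in the other blocks. Define
$$\psi(v)=\mathbb E_s\,e^{\langle s,v\rangle-\|s\|^2/2},\qquad \mathcal F_T=\frac{\psi(g_T)\,\gamma}{z_T},\qquad z_T=\int\psi(g_T)\,d\gamma .$$
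The embedder transports $\mathcal R$ optimally to $\mathcal F_T$. The detector accepts $y$ if some block of $g_T(y)$ has norm greater than $\theta$. Keys that exceed the budget are discarded.

**Theorem 2.** *For suitable parameters and all large $d$, this scheme has budget $w$. Against every attack with fidelity $\rho$ and $n=o(d^k)$ samples, it can be tuned to achieve either of the following.*

*(a) For any $w>0$,*
$$\max(e_0,e_1)\le 2^{-\lfloor\Lambda_kw^2/50\rfloor}+o(1).$$

*(b) For any $\varepsilon>0$ and $w\ge w_0(\alpha,k,\varepsilon)$,*
$$e_0\le\varepsilon+o(1),\qquad e_1\le e^{-(1-\varepsilon)\lambda_kw^2/2}+o(1).$$

*In both cases, every classifier trained on $o(d^k)$ samples has advantage $o(1)$ in telling a fresh watermarked latent from a clean one.*

Suppose $d^{k-1}\ll n\ll d^k$. Let $d\to\infty$, then $w\to\infty$, and finally let the permitted evasion error tend to zero. By (2) and part (b), the best achievable value of $\ln(1/e_1)/(w^2/2)$ lies between $\lambda_k$ and $\Lambda_k$. These agree at $k=1$, their ratio is always below $1.3$, and it tends to $1$ as $k\to\infty$.

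### 3.4 Spoofing with the Same Substitute

Transporting $\mathcal R$ to $\hat P$ writes the learned part of the watermark into a clean latent.

**Corollary 1.** *With the samples of Theorem 1, an attacker can map $Z\sim\mathcal R$ to $Z'$ so that $\mathbb E\|Z'-Z\|^2\le C$ and*
$$\mathbb P[D_\kappa(Z')=1]\ \ge\ \mathbb P_{X'\sim U_\rho\mathcal F_\kappa}[D_\kappa(X')=1]-\operatorname{erf}\Big(w\sqrt{\Lambda_k/2}\Big)-\varepsilon .$$

Thus, once $\Lambda_kw^2$ is small, a detector that recognizes purified watermarks must also accept forgeries.

## 4 Sample-Distortion Trade-off of Watermark Removal

Let $\alpha^*$ be the supremum of those $\alpha$ for which some $n$-sample attack has fidelity $\sqrt\alpha$ and forces $e_0+e_1\ge1/2$, against every scheme of budget $w$ and for all large $d$. We call $\ln(1/\alpha^*)$ the critical noise level. When it is small, it is approximately the squared distortion per coordinate.

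**Theorem 3.** *If $n/d^{k-1}\to\infty$ and $n/d^k\to0$, then*
$$\frac1k\ln\Big(1+\frac{kw^2}{150}\Big)\ \le\ \ln\frac1{\alpha^*}\ \le\ \frac1k\ln\big(1+3kw^2\big).$$

This locates the boundary between low and high perturbation budgets at $kw^2\asymp1$. Below it, the critical noise level is $\Theta(w^2)$, which purification attains without samples. Above it, the level is $(\ln(kw^2)+O(1))/k$, and collected images reduce the required distortion. The exchange rate is poor: apart from the logarithm, halving the noise level requires squaring the number of samples.

## 5 Conclusion

Purification and model substitution remove complementary parts of a watermark, and the number of samples decides the polynomial degree at which one takes over from the other. Their combination is optimal among all attacks that use only samples, up to a factor of $1.3$ in the error exponent. We have not closed that factor for $k\ge2$.

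The results concern Gaussian latent coordinates, so applying them to images presumes that the generator can be inverted. They hold for fixed $w$ as $d\to\infty$, and make no numerical prediction for deployed schemes. The constant $C$ comes from compactness, and Algorithm 1 is efficient in samples but not in time. Theorem 2 bounds removal, classification and ordinary false positives; it makes no claim about forgery by an attacker holding samples.

## 6 Ethics Statement

This work is theoretical and provides no practical tool against a deployed system. Its purpose is to help designers judge how many images can safely be released under one key.

## A Complementary Results

### A.1 Standard Facts

Densities and $L^p$ norms are taken with respect to the standard Gaussian measure, written $\gamma_N$ on $\mathbb R^N$. Let $H(\mu)=\mathsf{KL}(\mu\|\gamma)$.

**(G1)** Suppose $Q$ applies $U_{\sqrt{y_i}}$ to coordinate $i$, with $y_i<1$. For any coupling $(V,Z)$ of $\mu$ and $\gamma$, joint convexity of $\mathsf{KL}$ gives
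$$H(Q\mu)\le\tfrac12\,\mathbb E\sum_i\frac{y_i}{1-y_i}(V_i-Z_i)^2 .$$

**(G2)** For any event $E$, $\ \mu(E)\ln(1/\mu_0(E))\le\mathsf{KL}(\mu\|\mu_0)+\ln2$. Hence densities with bounded $H$ are uniformly integrable, and events of vanishing Gaussian measure have vanishing measure under them.

**(G3)** $H(U_r\mu)\le r^2H(\mu)$ (Gross, 1975), and $\mathsf W(\mu,\gamma)^2\le2H(\mu)$ (Talagrand, 1996). Also, $H$ is convex along $\mathsf W$-geodesics (McCann, 1997).

**(G4)** If $H(\mu)<\infty$, then $\mathsf W(\mu,U_{e^{-\tau}}\mu)\le\int_0^\tau\big(-\frac{d}{dt}H(U_{e^{-t}}\mu)\big)^{1/2}dt$ (Otto and Villani, 2000).

**(G5)** $\mathsf{TV}\le\operatorname{erf}\sqrt{\mathsf{KL}}$. For $\mathsf{KL}\le1$, use Pinsker's inequality and $x/\sqrt2\le\operatorname{erf}x$ on $[0,1]$. Otherwise use the Bretagnolle–Huber bound $1-\mathsf{TV}\ge\frac12e^{-\mathsf{KL}}$ and $1-\operatorname{erf}x\le\frac12e^{-x^2}$ on $[1,\infty)$.

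### A.2 Comparing the Coefficients

Since $\Lambda_j-\Lambda_{j+1}=(1-\alpha)j\alpha^j$, the sequence $\Lambda_j$ decreases. Next,
$$\frac{\Lambda_k}{\lambda_k}=(1-\alpha^k)\Big(1+\frac{\Lambda_1}k\Big)=1+\frac{\Lambda_1-\Lambda_k}{k}\ge1 .$$
Put $\tau=k\ln(1/\alpha)$. Then $\Lambda_1/k\le1/\tau$, so the ratio is at most $(1-e^{-\tau})(1+1/\tau)$. This function peaks where $e^\tau=1+\tau+\tau^2$, at $\tau=1.793\ldots$, with value $1.298\ldots$

### A.3 First-Order Wasserstein Budgets

Suppose only that $\mathbb E\|X-Z\|\le w$ for a coupling of $\mathcal F_\kappa$ and $\mathcal R$. Then $O(d^{k-1})$ samples still give an attack of fidelity $\rho$ with
$$e_0+e_1\ge1-5\xi,\qquad \xi=(\Lambda_kw^2)^{1/3}.$$

To see this, replace $X$ by $Z$ whenever $\|X-Z\|>w/\xi$. This changes $\mathcal F_\kappa$ by at most $\xi$ in total variation and gives quadratic budget $w/\sqrt\xi$. Take the family $\mathcal M$ of Appendix B for that budget. By (3) and Pinsker's inequality, one of its models is within $3\xi/2+\eta$ of $U_\rho\mathcal F_\kappa$, where $\eta$ is as small as we like.

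The minimum distance estimate (Yatracos, 1985) uses $O_\eta(1+\ln|\mathcal M|)$ samples. With probability $1-\eta$, its total variation error is at most three times the best in the family, plus $\eta$. Use it in step 2, and in step 3 omit moves longer than a large constant. By (4), the omitted moves have $\hat P$-probability at most $\eta$. The output is then within $9\xi/2+6\eta\le5\xi$ of $\mathcal R$.

## B Proof of Theorem 1 and Corollary 1

**Statement.** *With $n\ge Cd^{k-1}$ samples, Algorithm 1 has fidelity $\rho$ and satisfies (1) and (2). The reverse transport satisfies Corollary 1.*

*Proof.* Fix a small $\delta>0$ and a key, and let $f$ be the density of $U_\rho\mathcal F_\kappa$. No constant below depends on $d$, the scheme or the key.

By (G1), $H(f\gamma)\le\Lambda_1w^2/2$. By (G2), there is $B$ such that clipping $f$ to $[e^{-B},e^B]$ gives a function $\tilde f$ with $\|f-\tilde f\|_1\le\delta$. For $|\ell|\le B$, define the regret
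$$\operatorname{Reg}(f,\ell)=\int\big(\Phi_B(f)-f\ell+e^\ell\big)\,d\gamma,\qquad \Phi_B(u)=\max_{|y|\le B}(uy-e^y).$$
The function $\Phi_B$ is $B$-Lipschitz on $\mathbb R$, so the regret is $2B$-Lipschitz in $f\in L^1$.

Let $\mathcal C_N$ consist of all functions $\chi(p_1,\dots,p_N)$, where $\chi:\mathbb R^N\to[-B,B]$ is $N$-Lipschitz and the $p_i$ are polynomials of degree less than $k$ with $\|p_i\|_2\le1$. These classes increase with $N$. The main step is the following lemma, proved in Appendix E.

**Lemma 1.** *There is $N=N(w,\alpha,k,B,\delta)$ such that, for every $d$ and every $\mathcal F$ with $\mathsf W(\mathcal F,\gamma)\le w$, the density $f$ of $U_\rho\mathcal F$ satisfies $\operatorname{Reg}(f,\ell)\le\Lambda_kw^2/2+\delta$ for some $\ell\in\mathcal C_N$.*

**The family $\mathcal M$.** For any fixed radius, $\mathcal C_N$ has an $L^1$-net of size $\exp(O(d^{k-1}))$. Indeed, each $p_i$ ranges over a unit ball of dimension at most $kd^{k-1}$. The vector $(p_i)$ leaves the ball of radius $R$ with probability at most $N/R^2$, and on that ball the functions $\chi$ have a finite uniform net by Arzelà–Ascoli. For every $M$,
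$$|\operatorname{Reg}(f,\ell)-\operatorname{Reg}(f,\ell')|\le(M+e^B)\|\ell-\ell'\|_1+2B\int_{f>M}f\,d\gamma .$$
By (G2), a fine enough net $\mathcal M$ therefore contains a model with regret at most $\Lambda_kw^2/2+2\delta$.

**Training.** The expectation of the objective in step 2 is a constant minus $\operatorname{Reg}(f,\ell)$. Apply Hoeffding's inequality and a union bound over $\mathcal M$. For $n\ge Cd^{k-1}$, with probability at least $1-\delta$,
$$\operatorname{Reg}(f,\hat\ell)\le\Lambda_kw^2/2+3\delta .$$
Call this the good event.

**From regret to entropy.** Pointwise, $\Phi_B(f)=f\ln\tilde f-\tilde f$ and $(f-\tilde f)(\ln\tilde f-\hat\ell)\ge0$. Let $z=\int\tilde f\,d\gamma$, $\ \hat z=\int e^{\hat\ell}d\gamma$ and $\tilde P=\tilde f\gamma/z$. Then
$$\operatorname{Reg}(f,\hat\ell)\ge\int\big(\tilde f(\ln\tilde f-\hat\ell)-\tilde f+e^{\hat\ell}\big)d\gamma=z\,\mathsf{KL}(\tilde P\|\hat P)+\Big(z\ln\frac z{\hat z}-z+\hat z\Big).$$
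The last bracket is nonnegative, and $|z-1|\le\delta$. On the good event we obtain
$$\mathsf{TV}(U_\rho\mathcal F_\kappa,\tilde P)\le\delta,\qquad \mathsf{KL}(\tilde P\|\hat P)\le K:=\frac{\Lambda_kw^2/2+3\delta}{1-\delta}.\tag{3}$$

**Errors.** Apply $\mathsf T$ to the three distributions in (3). By data processing, on the good event the conditional law of $Y$ is within total variation $\delta$ of a law with $H\le K$. Off the good event, compare it with $\gamma$ itself. Averaging, the law of $(\kappa,Y)$ is within $2\delta$ of a law $\mu$ with
$$\mathsf{KL}\big(\mu\,\|\,\mathrm{law}(\kappa)\otimes\gamma\big)\le K .$$
Apply (G5) and (G2) to the event $\{D_\kappa(y)=1\}$:
$$1-e_0-e_1\le\operatorname{erf}\sqrt K+2\delta,\qquad(1-e_0-2\delta)\ln(1/e_1)\le K+\ln2 .$$
For small $\delta$ these give (1) and (2).

**Fidelity.** The density of $\hat P$ always lies in $[e^{-2B},e^{2B}]$, so (G3) gives
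$$\mathsf W(\hat P,\gamma)^2\le4B.\tag{4}$$
Hence $\gamma(\|\mathsf T(x)-x\|>d^{1/4})\le4Be^{2B}/\sqrt d$. Given the key, $X'$ is independent of $\mathsf T$, so (G2) shows that $\|Y-X'\|\le d^{1/4}$ with probability tending to one. The budget implies $\|X\|^2/d\to1$ in probability. Therefore $\cos(X,X')$ and $\cos(X,Y)$ both tend to $\rho$ in probability.

**Spoofing.** Let $Z'$ be the image of $Z$ under the optimal map from $\gamma$ to $\hat P$. By (4), $\mathbb E\|Z'-Z\|^2\le4B$, and we may take $C\ge4B$. On the good event, (3) and (G5) give $\mathsf{TV}(\hat P,U_\rho\mathcal F_\kappa)\le\operatorname{erf}\sqrt K+\delta$. This proves Corollary 1. ∎

## C Proof of Theorem 2

**Statement.** *The scheme of Section 3.3 can be tuned to have budget $w$ and to satisfy (a) or (b), and $o(d^k)$ samples give a classifier vanishing advantage.*

*Proof.* For $r\in[0,1]$, let $h(r)=H(\mathrm{law}(rs+Z))$, where $Z\sim\gamma_N$. We use two lemmas, proved in Appendices F and G. In both, $T$ is Gaussian and no keys have yet been discarded.

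**Lemma 2.** *For every $q\in(0,1)$, as $d\to\infty$,*
$$\mathsf W(\mathcal F_T,\gamma)\le\Big[\frac{1-q}{j}\Big(h(1)+\int_q^1\frac{h(r)}{r^2}\,dr\Big)\Big]^{1/2}+\sqrt{2h(q)}+o_{\mathbb P}(1).$$

**Lemma 3.** *If $n=o(d^j)$, the law of $(T,X,S)$ is within total variation $o(1)$ of the following experiment. Draw a Gaussian matrix $T^0$, a point $X\sim\gamma$ and the vector $s$ independently. Draw $S\sim\mathcal F_{T^0}^{\otimes n}$ independently of $(X,s)$, and put $T=T^0+s\,\phi(X)^\top$.*

In this experiment $X$ is clean and independent of $S$, while $S$ has its original marginal law. This proves the claim about classifiers.

Now run the attack in this experiment. It retains fidelity $\rho$, the vector $s$ is independent of $(T^0,X,Y)$, and
$$g_T(Y)=g_{T^0}(Y)+\cos(X,Y)^j\,s .$$
Condition on $(T^0,X,Y)$ and on the block carrying $s$. That block of $g_T(Y)$ is uniform on a ball of radius $b|\cos(X,Y)|^j$. Whatever its center, comparing volumes bounds the chance that it falls in the ball of radius $\theta$. Also, $g_T(y)\sim\gamma_N$ for every fixed $y\ne0$. Thus
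$$e_0\le\Big(\frac{\theta}{b\rho^j}\Big)^m+o(1),\qquad e_1\le L\,\mathbb P[\chi^2_m>\theta^2].\tag{5}$$
In each case below, the bound in Lemma 2 is strictly less than $w$. Discarding keys over budget therefore changes all probabilities by $o(1)$.

**Part (a).** Let $j=\max(k,\lfloor1/(1-\alpha)\rfloor)$. We first check that $j\alpha^j\ge\Lambda_k/e$.

- If $k>\lfloor1/(1-\alpha)\rfloor$, then $k>\Lambda_1$, so $\Lambda_k\le2k\alpha^k$.
- Otherwise $1-1/j\le\alpha<j/(j+1)$. On this interval $j(1-\alpha)\alpha^{j-1}$ decreases, so it is at least $(j/(j+1))^j\ge1/e$. Hence $j\alpha^j\ge\Lambda_1/e\ge\Lambda_k/e$.

Take
$$L=1,\qquad b^2=0.9\,jw^2,\qquad m=\lfloor\Lambda_kw^2/50\rfloor,\qquad\theta=2\sqrt m .$$
If this gives $m=0$, the error bound is trivial and we use $m=1$. Convexity gives $h(r)\le r^2b^2/2$, so the bound in Lemma 2 is at most $b/\sqrt j+qb$. This is less than $w$ for small $q$.

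Since $b^2\rho^{2j}\ge0.9\Lambda_kw^2/e\ge16m$, (5) gives $e_0\le2^{-m}+o(1)$. The Chernoff bound gives $e_1\le(4e^{-3})^{m/2}\le2^{-m}$.

**Part (b).** Let $j=k$ and $q=\alpha^k$. Fix a small $\eta>0$, and then $m$ with $(1-\eta)^m\le\varepsilon$. Take
$$b=\frac{(1-\eta)w\sqrt k}{1-q},\qquad L=\lceil e^{q^2b^2/2}\rceil,\qquad\theta=(1-\eta)\,b\sqrt q .$$
Implied constants below may depend on $\alpha,k,m$, and we assume $b\ge1$.

The density of $rs+Z$ has the form $L^{-1}\sum_c\varphi(v_c)$, a sum over blocks, where $\int\varphi\,d\gamma_m=1$ and $\varphi(v)\le e^{\|v\|^2/2}$. By symmetry we may suppose that $s$ lies in the first block. Applying Jensen's inequality to the other blocks gives, for $q\le r\le1$ and $Z_1\sim\gamma_m$,
$$h(r)\le\mathbb E\ln\Big(1+L^{-1}e^{(rb+\|Z_1\|)^2/2}\Big)\le\frac{b^2(r^2-q^2)}2+b\sqrt m+\frac m2+\ln2 .$$
So $h(q)=O(b)$, and
$$h(1)+\int_q^1\frac{h(r)}{r^2}dr\le\frac{b^2}2\big[(1-q^2)+(1-q)-q(1-q)\big]+O(b)=b^2(1-q)+O(b).$$
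The bound in Lemma 2 is therefore at most $b(1-q)/\sqrt k+O(\sqrt b)=(1-\eta)w+O(\sqrt b)$. This is less than $w$ for large $w$.

By (5), $e_0\le\varepsilon+o(1)$. Gaussian concentration gives
$$\ln\frac1{e_1}\ge\frac{(\theta-\sqrt m)^2}2-\ln L=\frac{(1-\eta)^2kw^2}{2(1-q)^2}\big((1-\eta)^2q-q^2\big)-O(b).$$
As $\eta\to0$, the coefficient of $w^2$ tends to $kq/(2(1-q))=\lambda_k/2$. Taking $\eta$ small and then $w$ large completes the proof. ∎

## D Proof of Theorem 3

**Statement.** *If $d^{k-1}\ll n\ll d^k$, then $1+kw^2/150\le(\alpha^*)^{-k}\le1+3kw^2$.*

*Proof.* If $\alpha^{-k}=1+3kw^2$, then $\lambda_kw^2=1/3$, so $\Lambda_kw^2\le1.3/3$. Since $\operatorname{erf}\sqrt{1.3/6}<0.495$, Theorem 1 with $\varepsilon=0.005$ gives $e_0+e_1\ge1/2$.

If $\alpha^{-k}\le1+kw^2/150$, then $\Lambda_kw^2\ge\lambda_kw^2\ge150$. Theorem 2(a) gives a scheme with $e_0+e_1\le1/4+o(1)$ against every $n$-sample attack of fidelity $\sqrt\alpha$. ∎

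## E Proof of Lemma 1

**Statement.** *For some $N$ independent of $d$ and $\mathcal F$, the class $\mathcal C_N$ contains a model with regret at most $\Lambda_kw^2/2+\delta$.*

We first prove the finite-dimensional inequality behind $\Lambda_k$, and then reduce to it. Write $\Lambda_k(a)$ for the value of $\Lambda_k$ at $\alpha=a$. Given degrees $j_1,\dots,j_N\ge1$, call coordinate $i$ *low* if $j_i<k$ and *high* otherwise. Let $Q_r$ apply $U_{r^{j_i}}$ to coordinate $i$.

**Lemma 4.** *Let $0<r<1$, and suppose $V\sim\Pi$ and $Z\sim\gamma_N$ are coupled with $\mathbb E\sum_i(V_i-Z_i)^2/j_i\le w^2$. Let $u$ be the density of $Q_r\Pi$, and let $\bar u$ be its Gaussian average over the high coordinates. Then*
$$\int u\ln(u/\bar u)\,d\gamma_N\le\Lambda_k(r^2)\,w^2/2 .$$

*Proof.* In this proof every $\Lambda_j$ is evaluated at $r^2$. Let $\beta=\Lambda_k/\Lambda_1\le1$. Put $y_i=r^{2j_i}$ for low $i$ and $y_i=r^{2j_i}/\beta$ for high $i$.

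The quantity $y_i(j_i+\Lambda_1)$ equals $\Lambda_{j_i}$ for low $i$ and $\Lambda_1\Lambda_{j_i}/\Lambda_k$ for high $i$. Both are at most $\Lambda_1$, because $\Lambda_j$ decreases. Hence $y_i<1$ and $y_i/(1-y_i)\le\Lambda_1/j_i$.

Perform $Q_r$ in two stages. First apply $U_{\sqrt{y_i}}$ to each coordinate. By (G1), the result has $H\le\Lambda_1w^2/2$. By the chain rule, this also bounds the conditional relative entropy of the high coordinates given the low ones. Then apply $U_{\sqrt\beta}$ to the high coordinates only. By (G3), applied conditionally on the low coordinates, the conditional relative entropy is now at most $\beta\Lambda_1w^2/2$. This is the claim. ∎

The $j$th *chaos* is the span of the Hermite polynomials of total degree $j$; the operator $U_r$ multiplies it by $r^j$. A *frame* is a sequence of maps $g=g^{(\nu)}:\mathbb R^{d_\nu}\to\mathbb R^N$ such that each $g_i$ has unit norm and lies in a fixed chaos $j_i\ge1$, and $g(Z)\to\gamma_N$ in law for $Z\sim\gamma$. We use three known facts.

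**(F1)** By hypercontractivity, all moments of a frame are bounded. So $\int\chi(g)\,d\gamma\to\int\chi\,d\gamma_N$ for continuous $\chi$ of polynomial growth.

**(F2)** A frame satisfies $\langle\nabla g_i,\nabla g_l\rangle\to j_i\delta_{il}$ in $L^2$ (Nualart and Ortiz-Latorre, 2008).

**(F3)** Suppose finitely many sequences lie in fixed chaoses, their covariances converge, and each is asymptotically Gaussian. Then they are jointly asymptotically Gaussian (Peccati and Tudor, 2005).

The next lemma is the sequential form of Theorem 3.5 of Jones (2026). We include that argument for completeness.

**Lemma 5.** *Let $p_\nu$ be polynomials of bounded degree and bounded $L^2$ norm, and let $\eta>0$. Along a subsequence, there are a frame $g$ and a fixed polynomial $\Psi$ with $\|p_\nu-\Psi(g)\|_2\le\eta$.*

*Proof.* Fix a nonprincipal ultrafilter. Bounded sequences in the $j$th chaos, modulo null sequences and with the limiting inner product, form a Hilbert space $\mathcal H_j$. Multiplication is continuous on bounded degrees, by hypercontractivity. For $j\ge1$, call an element of $\mathcal H_j$ *primitive* if it is orthogonal to every product from $\mathcal H_a\times\mathcal H_{j-a}$ with $0<a<j$.

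Products of primitives of total degree at most $j$ span a dense subspace of $\mathcal H_0\oplus\dots\oplus\mathcal H_j$. Indeed, by induction on $j$, a vector orthogonal to all of them lies in $\mathcal H_j$ and is primitive, so it is zero. Hence $(p_\nu)$ is within $\eta/2$ of a polynomial in finitely many primitives, which we may take to be orthonormal.

Write a primitive as a multiple Wiener integral $I_j(A)$, with $A$ a symmetric tensor. We have $\mathbb E[I_j(A)I_a(A')I_{j-a}(A'')]=j!\langle A,A'\otimes A''\rangle$. So every proper matrix flattening $M$ of $A$ has vanishing operator norm, and the contraction norms $\|MM^\top\|_F\le\|M\|_{\rm op}\|A\|_F$ vanish too. Pass to a subsequence realizing these finitely many limits, and normalize. Vanishing contractions imply asymptotic normality (Nualart and Peccati, 2005), so (F3) shows that the primitives form a frame. ∎

*Proof of Lemma 1.* Suppose the lemma fails. Then for each $\nu$ there is $\mathcal F_\nu$, of budget $w$ in some dimension $d_\nu$, whose purified density $f_\nu$ satisfies
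$$\operatorname{Reg}(f_\nu,\ell)>\Lambda_kw^2/2+\delta\quad\text{for all }\ell\in\mathcal C_\nu.\tag{6}$$
Choose $r\in(\rho,1)$ with $\Lambda_k(r^2)w^2/2\le\Lambda_kw^2/2+\delta/4$, and let $\eta=\delta/(16B)$. Put $G_\nu=U_{\rho/r}\mathcal F_\nu$. Then $f_\nu\gamma=U_rG_\nu$, and using the same noise on both sides of a coupling gives $\mathsf W(G_\nu,\gamma)\le w$. By (G1), $H(G_\nu)$ is bounded.

**Step 1: reduction to a frame.** Truncate the density of $G_\nu$ at a level $M$. By (G2), the $L^1$ error is uniformly small for large $M$. Apply $U_r$ and discard the chaoses above degree $J$, which costs at most $Mr^J$. What remains is a polynomial of bounded degree and norm. By Lemma 5, along a subsequence there are a frame $g$ and a polynomial $\Psi$ with
$$\|f_\nu-\Psi(g)\|_1\le\eta.\tag{7}$$

**Step 2: the budget passes to the frame.** Let $(Z,X)$ be an optimal coupling of $\gamma$ and $G_\nu$, and let $X_t=(1-t)Z+tX$. By geodesic convexity, the laws of $X_t$ have bounded $H$. By (F2) and (G2), the matrix
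$$\Gamma(t)_{il}=\frac{\langle\nabla g_i,\nabla g_l\rangle(X_t)}{\sqrt{j_ij_l}}$$
tends to the identity in probability for each $t\in[0,1]$. Its entries are polynomials in $t$ of bounded degree, so interpolation at finitely many points makes the convergence uniform on $[0,1]$. Integrating along the segment,
$$\sum_i\frac{(g_i(X)-g_i(Z))^2}{j_i}\le\sup_t\|\Gamma(t)\|_{\rm op}\,\|X-Z\|^2=(1+o_{\mathbb P}(1))\,\|X-Z\|^2 .$$
The triples $(g(X),g(Z),\|X-Z\|)$ are therefore tight. Pass to a subsequence converging in law, and let $\Pi$ be the limit law of $g(X)$. The last display and Fatou's lemma show that $\Pi$ satisfies the hypothesis of Lemma 4. Let $u$ and $\bar u$ be as in that lemma.

**Step 3: the noise passes to the frame.** Let $Z,Z'$ be $c$-correlated standard Gaussian vectors. By (F3), $(g(Z),g(Z'))$ converges to independent Gaussian pairs with correlations $c^{j_i}$. For bounded continuous $\chi$, it follows that
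$$\|U_r[\chi(g)]-(Q_r\chi)(g)\|_2\to0 .$$
Indeed, expand the square and use $c=r^2$, $r$ and $1$: each of the three inner products tends to $\|Q_r\chi\|_2^2$. The difference is bounded, so by (G2) it also tends to zero in $L^1(G_\nu)$. Hence
$$\int\chi(g)f_\nu\,d\gamma=\int U_r[\chi(g)]\,dG_\nu\ \longrightarrow\ \int Q_r\chi\,d\Pi=\int\chi u\,d\gamma_N .$$
By (F1), $\int\chi(g)\Psi(g)\,d\gamma\to\int\chi\Psi\,d\gamma_N$. Using (7) and taking the supremum over $|\chi|\le1$, we get
$$\|u-\Psi\|_1\le\eta.\tag{8}$$

**Step 4: a model using only low coordinates.** Let $\ell_0$ be $\ln\bar u$ clipped to $[-B,B]$, and let $\Phi(x)=x\ln x-x$. The derivative of $\Phi-\Phi_B$ is $\ln x$ minus its clipped value, so $\Phi-\Phi_B$ is convex on $[0,\infty)$. Since $\ell_0$ depends only on the low coordinates, conditional Jensen and Lemma 4 give
$$\operatorname{Reg}(u,\ell_0)=\int\big(\Phi_B(u)-\Phi_B(\bar u)\big)d\gamma_N\le\int\big(\Phi(u)-\Phi(\bar u)\big)d\gamma_N\le\frac{\Lambda_kw^2}2+\frac\delta4 .$$
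Approximate $\ell_0$ almost everywhere by Lipschitz functions of the low coordinates with values in $[-B,B]$. By dominated convergence, one such function $\chi$ has $\operatorname{Reg}(u,\chi)\le\Lambda_kw^2/2+\delta/2$. By (7), (F1) and (8),
$$\limsup_\nu\operatorname{Reg}(f_\nu,\chi(g))\le\operatorname{Reg}(\Psi,\chi)+2B\eta\le\operatorname{Reg}(u,\chi)+4B\eta\le\frac{\Lambda_kw^2}2+\frac{3\delta}4 .$$
But $\chi(g)\in\mathcal C_\nu$ for large $\nu$, which contradicts (6). ∎

## F Proof of Lemma 2

**Statement.** *Up to $o_{\mathbb P}(1)$, the distance $\mathsf W(\mathcal F_T,\gamma)$ is at most $\big[\frac{1-q}j\big(h(1)+\int_q^1h(r)r^{-2}dr\big)\big]^{1/2}+\sqrt{2h(q)}$.*

*Proof.* Let $H_T(t)=H(U_{e^{-t}}\mathcal F_T)$. We first show that $H_T(t)\to h(e^{-jt})$ in probability for each $t\ge0$.

Over the choice of $T$, the vectors $g_T(x)$ and $g_T(x')$ are standard Gaussian with correlation $\cos(x,x')^j$. For $\chi\in L^2(\gamma_N)$, the variance of $\int\chi(g_T)\,d\gamma$ is therefore at most $\operatorname{Var}(\chi)\,\mathbb E|\cos(Z,Z')|^j$, with $Z,Z'$ independent. This tends to zero, so
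$$\int\chi(g_T)\,d\gamma\to\int\chi\,d\gamma_N\quad\text{in }L^2.\tag{9}$$
In particular $z_T\to1$ in $L^2$.

Let $\psi_r(v)=\mathbb E_se^{r\langle s,v\rangle-r^2\|s\|^2/2}$, the density of $rs+Z$. Since $\mathbb Es=0$, we have $e^{-b^2/2}\le\psi_r(v)\le e^{b\|v\|}$. With $s'$ an independent copy of $s$,
$$\mathbb E_T\,\psi_r(g_T(x))\,\psi_{r'}(g_T(x'))=\mathbb E\exp\big(rr'\langle s,s'\rangle\cos(x,x')^j\big).\tag{10}$$

Put $c=e^{-t}$ and $r=c^j$, and let $a=U_c[\psi(g_T)]$ and $a'=\psi_r(g_T)$. The quantities $\mathbb E\|a\|_2^2$, $\mathbb E\langle a,a'\rangle$ and $\mathbb E\|a'\|_2^2$ are averages of (10) over pairs whose cosines tend to $c^2$, $c$ and $1$ respectively. By bounded convergence, all three tend to $\mathbb Ee^{r^2\langle s,s'\rangle}$. Thus $\mathbb E\|a-a'\|_2^2\to0$.

Both functions are at least $e^{-b^2/2}$, so
$$|a\ln a-a'\ln a'|\le(1+b^2/2+a+a')\,|a-a'| .$$
By Cauchy–Schwarz and (9), $\int a\ln a\,d\gamma\to\int\psi_r\ln\psi_r\,d\gamma_N=h(r)$ in probability. Since $H_T(t)=z_T^{-1}\int a\ln a\,d\gamma-\ln z_T$, the claimed convergence follows.

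Now choose $\tau$ with $e^{-j\tau}=q$. By (G4), Cauchy–Schwarz and integration by parts,
$$\mathsf W(\mathcal F_T,U_{e^{-\tau}}\mathcal F_T)^2\le\int_0^\tau e^{-jt}dt\int_0^\tau e^{jt}\big(-H_T'(t)\big)dt\le\frac{1-q}j\Big(H_T(0)+j\int_0^\tau e^{jt}H_T(t)\,dt\Big).$$
By (G3), $\mathsf W(U_{e^{-\tau}}\mathcal F_T,\gamma)^2\le2H_T(\tau)$. The functions $H_T$ are monotone, so their convergence on finite grids gives convergence of the integral. The substitution $r=e^{-jt}$ and the triangle inequality finish the proof. ∎

## G Proof of Lemma 3

**Statement.** *For $n=o(d^j)$, up to total variation $o(1)$, we may take $X\sim\gamma$ and $T=T^0+s\phi(X)^\top$, and draw the samples using the key $T^0$.*

*Proof.* With respect to independent Gaussian $T$ and $X$, the true pair $(T,X)$ has density $\psi(g_T(X))/z_T$. The pair $(T^0+s\phi(X)^\top,X)$ has density $\psi(g_T(X))$, by the Gaussian shift formula and $\|\phi(X)\|=1$. Their total variation distance is $\frac12\mathbb E|z_T-1|$, which tends to zero by (9). Appending $S\sim\mathcal F_T^{\otimes n}$ to both pairs leaves this distance unchanged.

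It remains to replace $\mathcal F_T^{\otimes n}$ by $\mathcal F_{T^0}^{\otimes n}$. The function $\ln\psi$ is $b$-Lipschitz, and $\|g_T(y)-g_{T^0}(y)\|\le b|\cos(X,y)|^j$. Hence
$$\Big|\sqrt{\psi(g_T(y))}-\sqrt{\psi(g_{T^0}(y))}\Big|\le e^{b^2/2}\,|\cos(X,y)|^j\sqrt{\psi(g_{T^0}(y))}.$$
Let $\mathsf{Hel}$ denote the $L^2$ distance between square roots of densities. The inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|v\|$ gives
$$\mathsf{Hel}^2(\mathcal F_T,\mathcal F_{T^0})\le4e^{b^2}\int\cos(X,y)^{2j}\,d\mathcal F_{T^0}(y).$$
Here $X$ is independent of $T^0$, and $\mathbb E\cos(X,y)^{2j}\le(2j-1)!!\,d^{-j}$ for every $y\ne0$. Finally, $\mathsf{TV}\le\mathsf{Hel}$, and $\mathsf{Hel}^2$ is subadditive over products. Therefore
$$\mathbb E\,\mathsf{TV}\big(\mathcal F_T^{\otimes n},\mathcal F_{T^0}^{\otimes n}\big)\le2e^{b^2/2}\sqrt{(2j-1)!!\;n/d^j}\ \longrightarrow\ 0 .\qquad∎$$
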